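# Exact minimax asymptotics for sampled functional PCA in the Gaussian spiked model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional PCA when each of $n$ Gaussian curves is observed in Gaussian noise through the same linear map into $\mathbb R^m$. The curves have a fixed number $r$ of components, which lie in a ball of a reproducing kernel Hilbert space and may be arbitrarily weak. For every kernel and every sampling map with polynomially bounded signal-to-noise ratio, we show that the minimax reconstruction error is $rV$, up to a factor arbitrarily close to one and an explicit approximation-theoretic remainder. Here $V$ is the value of a variational problem over Gaussian priors. Given filters that do not depend on the data, the upper bound is attained in polynomial time. For time sampling in a Sobolev space of order $\alpha$, with $m$ at most polynomial in $n$, the rate is $m^{-2\alpha}+(m^2n)^{-2\alpha/(4\alpha+1)}+(mn)^{-2\alpha/(2\alpha+1)}$. We find the exact constant when either of the last two terms dominates. When the middle term dominates, we also find the sharp signal strength below which smooth components cannot be recovered.

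## 1. Introduction

Functional principal component analysis describes a population of curves by a few smooth modes of variation. The curves themselves are seldom available. One records finitely many noisy measurements of each, and would like to know how much of the variation can be learned from them.

Amini and Wainwright [1] posed this question for a spiked model in a reproducing kernel Hilbert space (RKHS), observed through a general linear sampling operator. They analyzed a regularized PCA for components of strength bounded away from zero, and gave lower bounds over the Hilbert ball for two particular operators. Their rates are those of nonparametric regression. They also remarked that the usual difficulties of high-dimensional PCA do not appear under time sampling.

The aim of this paper is to determine the minimax risk over the whole ball, for an arbitrary sampling operator, including its constant. We work with a fixed number $r$ of Gaussian components, Gaussian noise and a polynomially bounded signal-to-noise ratio. Theorem 1 shows that the minimax reconstruction error lies between $(1-\varepsilon)rV-CR$ and $(1+\varepsilon)rV+CR$. The quantity $V$ is a variational functional of the kernel and the operator, and $R$ is a modulus of the type introduced in [1]. No eigenvalue decay is assumed, and the operator need not be aligned with the kernel in any way. The result is asymptotically exact whenever $R=o(V)$.

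The functional $V$ joins two classical extremal problems. At one end is Pinsker's problem for regression [21]. At the other is the problem that gives Ermakov's constant for signal detection [12]. It enters because a weak component spread over many frequencies falls below a threshold of Baik–Ben Arous–Péché (BBP) type [3, 20]. For time sampling in a Sobolev space of order $\alpha$, such components determine the risk throughout the range $n^{1/(4\alpha-1)}\ll m\ll n^{2\alpha}$. Thus the high-dimensional difficulty does appear once weak components are allowed, even in a ball of fixed radius, and it changes the rate.

Rates for eigenfunctions from sampled curves go back to Hall, Müller and Wang [15]. Recent work treats common grids [5, 8] and diverging indices under random designs [23]. Cai, Li and Ma [9] relate rates for constrained subspaces to metric entropy. The minimax statements in these papers hold up to constants and involve an eigengap or a specified signal strength. Reiss and Wahl [22] study reconstruction error for fully observed data. For linear regression with a general observation operator, Pathak, Wainwright and Xiao [19] characterize the minimax risk up to constants by a supremum over Gaussian priors.

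Exact errors in spiked models have mainly been obtained for known priors in the proportional regime [2, 18]. The closest such result is due to Zhang and Mondelli [24]. They treat one component with anisotropic Gaussian priors whose spectra are bounded away from zero and infinity. The constraint defining $V$ is an inequality version of their fixed-point equation. Our problem requires a guarantee for every deterministic signal in the ball, for unrestricted spectra and aspect ratios, and in a norm different from that of the observations.

The upper bound uses an iteration in the spirit of approximate message passing and its conditioning analysis [4, 7, 17]. We combine it with Gaussian data fission [16], so that every step sees exactly fresh noise, and finish with a selection by pairwise tests as in [6]. The lower bound uses Gaussian integration by parts together with weak side information, a standard device [11, 18].

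Section 2 sets up the problem, and Section 3 describes the estimator. Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

*Notation.* We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_{\rm HS}$ for Hilbert–Schmidt norms. The orthogonal projection onto $U$ is $P_U$. We put
$$\ell=\log n,\qquad q_0=\sqrt n\,\ell^{10}.$$
In the proofs, constants $C$ and rates $o(1)$ depend only on $r$, the exponent $A$ in Theorem 1 and a small fixed $\delta>0$. The constant in $O(\delta)$ depends only on $r$.

## 2. Background and problem set-up

### 2.1. Hilbert spaces and sampling operators

Let $\mathcal H$ be a separable RKHS with bounded embedding $J:\mathcal H\to L^2$, and let $\Phi:\mathcal H\to\mathbb R^m$ be bounded and linear. In examples, $JJ^*$ has eigenvalues $\mu_k$ and orthonormal eigenfunctions $\psi_k$. The two operators of [1], with their noise levels $\sigma$, are the following.

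- *Time sampling:* $\Phi f=m^{-1/2}(f(j/m))_{j\le m}$ and $\sigma^2=\sigma_0^2/m$.
- *Basis truncation:* $\Phi f=(\langle f,\psi_k\rangle_{L^2})_{k\le m}$ and $\sigma=\sigma_0$.

### 2.2. Functional model and observations

For an unknown $F=(f_1,\dots,f_r):\mathbb R^r\to\mathcal H$, we observe
$$y_i=\Phi x_i+\sigma w_i,\qquad x_i=\sum_{j=1}^r\beta_{ij}f_j,\qquad i=1,\dots,n.$$
The scores $\beta_{ij}$ and the coordinates of the $w_i$ are independent standard Gaussians. The singular values $s_1\ge\dots\ge s_r$ of $JF$ are the signal strengths, and its range is the principal subspace. The parameter space is
$$\Theta=\{F:\ \|Fv\|_{\mathcal H}\le\rho|v|\ \text{ for all }v\in\mathbb R^r\}.$$
An estimator, possibly randomized, is an orthogonal projection $P$ in $L^2$ of rank at most $r$. Its loss is the variance of a new curve that it fails to explain:
$$\mathcal L(P,F)=\|(I-P)JF\|_{\rm HS}^2,\qquad \mathcal M=\inf_{\widehat P}\sup_{F\in\Theta}\mathbb E\,\mathcal L(\widehat P,F).$$
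If every $s_j=1$ and $P$ has rank $r$, then $2\mathcal L$ is the squared subspace distance of [1]. For $r=\rho=1$, the set $\Theta$ is the ball used for the lower bounds there.

### 2.3. Variational and approximation-theoretic quantities

Let $\mathcal C(\rho)$ be the set of finite-rank positive semidefinite operators on $\mathcal H$ with trace at most $\rho^2$. Any $\Omega\in\mathcal C(\rho)$ can be written as $\sum_k e_k\otimes e_k$ with the vectors $\Phi e_k$ orthogonal. Put $\gamma_k=|\Phi e_k|^2/\sigma^2$ and
$$\mathcal E(q,\Omega)=\sum_k\frac{\|Je_k\|^2}{1+q\gamma_k},\qquad p(q,\Omega)=\sum_k\frac{q\gamma_k^2}{1+q\gamma_k}.$$
Suppose that $f\sim N(0,\Omega)$ and that $\Phi f+\sigma w/\sqrt q$ is observed. Then $\mathcal E$ is the Bayes risk in $L^2$, and $p$ is the expected squared norm of the posterior mean of $\Phi f/\sigma$.

Call $(q,\Omega)\in[0,n]\times\mathcal C(\rho)$ *feasible* if
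$$(n-q)\sum_k\frac{\gamma_k^2}{1+q\gamma_k}\le1,\tag{1}$$
and define
$$V=\sup\{\mathcal E(q,\Omega):\ (q,\Omega)\text{ feasible}\}.\tag{2}$$
One may think of $q$ as an effective number of curves with known scores. For $q>0$, condition (1) reads $np/(1+p)\le q$: estimating the component and then re-estimating the scores does not increase this number. The endpoints $q=0$ and $q=n$ give
$$V_{\rm det}=\sup\{\operatorname{tr}J\Omega J^*:\ \Omega\in\mathcal C(\rho),\ n\|\Phi\Omega\Phi^*\|_{\rm HS}^2\le\sigma^4\},\qquad V_{\rm reg}=\sup_{\Omega\in\mathcal C(\rho)}\mathcal E(n,\Omega).$$
The remainder in our bounds is
$$R=\sup\{\|Jf\|^2:\ \|f\|_{\mathcal H}\le\rho,\ |\Phi f|^2\le\sigma^2q_0/n\}.$$

Except in Section 4, we divide $\Phi$ by $\sigma$ and take $\sigma=1$. The Bayes rule is linear, so for $q>0$,
$$\mathcal E(q,\Omega)=\min_{M:\mathbb R^m\to L^2}\big\{\operatorname{tr}(J-M\Phi)\Omega(J-M\Phi)^*+\|M\|_{\rm HS}^2/q\big\}.\tag{3}$$
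Hence $\mathcal E$ is concave and nondecreasing in $\Omega$. Feasibility is preserved when $\Omega$ decreases or $q$ increases.

**Lemma 1.** *(a) For $c\ge1$, replacing $n$ by $n/c$, $\sigma^2$ by $c\sigma^2$, or $\rho^2$ by $c\rho^2$ multiplies $V$ by at most $c$.*

*(b) We have $\max(V_{\rm det},V_{\rm reg})\le V\le V_{\rm det}+V_{\rm reg}$.*

*Proof.* (a) Send a pair that is feasible for the modified problem to $(cq,\Omega/c)$ in the first case, and to $(q,\Omega/c)$ in the other two.

(b) The first inequality is immediate. For feasible $(q,\Omega)$, let $\Omega_q=\sum_k e_k\otimes e_k/(1+q\gamma_k)$. By (1), the pair $(0,(1-q/n)\Omega_q)$ is feasible, so $(1-q/n)\mathcal E(q,\Omega)\le V_{\rm det}$. Also $(q/n)\mathcal E(q,\Omega)\le\mathcal E(n,\Omega)\le V_{\rm reg}$. Add the two bounds. ∎

We use Douglas's lemma [10] in the following form. If $\|Jf\|^2\le a^2\|f\|_{\mathcal H}^2+b^2|\Phi f|^2$ for all $f$, then some $M$ satisfies $\|J-M\Phi\|\le a$ and $\|M\|\le b$.

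**Lemma 2.** *(a) For all $f\in\mathcal H$,*
$$\|Jf\|^2\le R\big(\|f\|_{\mathcal H}^2/\rho^2+n|\Phi f|^2/q_0\big).\tag{4}$$
*Consequently some $M_*$ satisfies $\|J-M_*\Phi\|^2\le R/\rho^2$ and $\|M_*\|^2\le Rn/q_0$.*

*(b) Suppose that $\Omega\in\mathcal C(2\rho)$ and $p(q_0,\Omega)\le4q_0/n$. Then $\sum_{k:\,q_0\gamma_k>\delta}\|Je_k\|^2\le CR$, and hence*
$$\operatorname{tr}J\Omega J^*\le(1+\delta)\mathcal E(q_0,\Omega)+CR.$$

*Proof.* Inequality (4) follows by homogeneity. For (b), the sum of $\gamma_k$ over the indicated indices is at most $(1+1/\delta)p(q_0,\Omega)$. Apply (4) to each of these $e_k$ and add. ∎

## 3. Estimator and implementation

The estimator builds a list of candidate subspaces from most of the curves and chooses among them with the rest. Fix $\delta\le1/(100r)$ and put $\kappa=\delta^4$.

### 3.1. Splitting the data

Let $Y$ have rows $y_i^T$, and let $\widetilde W$ be an independent standard Gaussian matrix. Form
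$$Y'=\frac{Y+\sqrt\delta\,\widetilde W}{\sqrt{1+\delta}},\qquad Y''=\frac{Y-\widetilde W/\sqrt\delta}{\sqrt{1+\delta}}.$$
In Sections 3 and 5, $\Phi$ stands for $\Phi/\sqrt{1+\delta}$. This change multiplies $V$ and $R$ by at most $1+\delta$.

Keep the first $N=\lceil(1-\delta)n\rceil$ rows of both matrices, and hold out the other rows of $Y'$. With $B=(\beta_{ij})_{i\le N}$ and $Z=\Phi F$, the retained matrices are
$$Y'=BZ^T+W',\qquad Y''=BZ^T+W''.$$
Here $W'$ and $W''$ are independent, with i.i.d. Gaussian entries of variances $1$ and $1/\delta$.

We access these matrices through *queries*. We maintain subspaces $\mathcal U\subset\mathbb R^N$ and $\mathcal X\subset\mathbb R^m$, initially zero, and linear maps $\Xi:\mathcal U\to\mathbb R^m$ and $\Lambda:\mathcal X\to\mathbb R^N$. A query adds a unit vector $u\perp\mathcal U$ to $\mathcal U$, or a unit vector $x\perp\mathcal X$ to $\mathcal X$. Its answer, computed with the current subspaces, is
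$$\Xi u=(I-P_{\mathcal X})Y'^Tu+P_{\mathcal X}Y''^Tu\quad\text{or}\quad\Lambda x=(I-P_{\mathcal U})Y'x+P_{\mathcal U}Y''x.\tag{5}$$
A subspace is queried one vector at a time by Gram–Schmidt. Formula (5) uses the second copy exactly where the first has already been read.

### 3.2. Filters

Let $n'$ be the largest number of the form $q_0(1+\delta)^j$, with $j$ an integer, that does not exceed $N/(1+\delta)^5$. Let $\mathcal G=\{q_0,q_0(1+\delta),\dots,n'\}$ and $\rho'=(1+2\delta)\rho$. Denote by $V'$ the value (2) with $(n',\rho')$ in place of $(n,\rho)$. Lemma 1 gives $V'\le(1+O(\delta))V$. Put
$$\varphi(q)=\frac q{n'-q},\qquad \mathcal K_q=\{L:\ 0\preceq L\preceq I_m,\ \|L\|_{\rm HS}^2\le q\varphi(q)\},$$
$$h(L,q,z)=z^T(2L-L^2)z-\|L\|_{\rm HS}^2/q.$$
The next lemma gives an alternative at each effective sample size $q$. Either one filter extracts enough signal to increase $q$, or another already estimates $f$ with error about $V'$.

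**Lemma 3.** *There are filters $M_q:\mathbb R^m\to L^2$ for $q\in\mathcal G$, $L_q\in\mathcal K_q$ for $q\in\mathcal G\setminus\{n'\}$, and $L_0\in\mathcal K_{q_0}$ such that the following hold whenever $\|f\|_{\mathcal H}\le\rho'$.*

*(a) If $q=n'$ or $h(L_q,q,\Phi f)<\varphi(q)$, then*
$$\|Jf-M_q\Phi f\|^2+\|M_q\|_{\rm HS}^2/q\le V'+CR.$$

*(b) If $h(L_0,q_0,\Phi f)<\varphi(q_0)$, then $\|Jf\|^2\le(1+\delta)V'+CR$.*

*Moreover, $\|M_q\|^2/q\le(V'+CR)/\ell^2$.*

Set $M_0=0$ and $L_{n'}=0$.

### 3.3. Candidates and selection

A *start* is a pair $X_0=\operatorname{Ra}(L_0G_0)$, $U_0=\operatorname{Ra}(G_0')$, where $G_0$ and $G_0'$ are independent standard Gaussian matrices of sizes $m\times r$ and $N\times r$. A *run* begins with $U=U_0$ and repeats the following round.

1. Query $U$. Choose levels $q_1,\dots,q_r\in\mathcal G\cup\{0\}$.
2. Query $X=X_0+\sum_iL_{q_i}\Xi U$, and put $U^+=U+\Lambda X$.
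3. Either stop, or replace $U$ by $U_0+E$. Here $E$ is chosen from a net of the $r$-dimensional subspaces of $U^+$, of mesh $\sqrt{\kappa/(4r)}$ in the operator norm of projections.

On stopping, choose $u_1,\dots,u_r$ from an $n^{-C}$-net of the unit ball of $U$. The candidate is the projection onto the span of the functions $M_{q_i}\Xi u_i$.

We draw $n^C$ starts. For each, we carry out all runs of at most $C\ell$ rounds in which each $q_i$ falls by at most one position of $\{0\}\cup\mathcal G$ per round. Every run begins with empty query spaces. Adding the round number to the position of $q_i$ gives a nondecreasing sequence, so there are only $2^{C\ell}$ level sequences. The spaces $U^+$ have bounded dimension. The list $P_1,P_2,\dots$ of candidates therefore has polynomial length.

For the selection, let $\Pi_{ij}$ project onto $(\operatorname{Ra}P_i+\operatorname{Ra}P_j)\ominus\operatorname{Ra}P_i$. Let $\widehat D_{ij}$ be the average of
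$$\|\Pi_{ij}M_*y\|^2-\|\Pi_{ij}M_*\|_{\rm HS}^2$$
over the held-out rows $y$. The estimator $\widehat P$ is a candidate $P_i$ minimizing $\max_j(\widehat D_{ij}-\widehat D_{ji})$.

The filters and their $L^2$ Gram matrices do not depend on the data. Given them, the procedure uses a number of arithmetic operations polynomial in $(m,n)$.

## 4. Main results

### 4.1. General sampling operators

**Theorem 1.** *Fix $r\ge1$, $A\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(r,A,\varepsilon)$ such that, for all $n\ge C$ and all $\mathcal H,m,\Phi,\rho,\sigma$ with*
$$\rho\|\Phi\|\le\sigma n^A,\tag{A}$$
*we have*
$$(1-\varepsilon)\,rV-CR\ \le\ \mathcal M\ \le\ (1+\varepsilon)\,rV+CR.$$
*The upper bound is attained by the estimator of Section 3 with $\delta$ small enough.*

**Remarks.** (a) Along any sequence of problems with $n\to\infty$, fixed $(r,A)$ and $R=o(V)$, we have $\mathcal M\sim rV$. The modulus $R$ measures what can be hidden in a single direction, whereas $V$ allows the signal to spread over many.

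(b) By Lemma 1, $V\sim V_{\rm det}$ if $V_{\rm reg}=o(V_{\rm det})$, and $V\sim V_{\rm reg}$ in the opposite case. Formula (2) also covers the transition between them.

(c) Take $\mathcal H=L^2=\mathbb R^m$, $\Phi=I$, $\sigma=1$ and $\Omega=\theta I/m$. Feasibility at $q=0$ becomes $n\theta^2\le m$, the BBP condition. The next result extends this threshold to smooth sampled components.

Let $\Theta(s)=\{F\in\Theta:s_r\ge s\}$ for $s>0$, and let $P_F$ project onto the principal subspace.

**Corollary 1 (Sharp recovery threshold).** *Let $n\to\infty$ with $r$, $A$ and $\varepsilon\in(0,1)$ fixed. Assume (A) and $R+V_{\rm reg}=o(V_{\rm det})$.*

*(a) If $s^2\ge(1+\varepsilon)V_{\rm det}$, the estimator of Section 3 with $\delta$ small enough eventually satisfies $\mathbb E\operatorname{tr}(\widehat PP_F)\ge r\varepsilon/3$ for all $F\in\Theta(s)$.*

*(b) If $s^2\le(1-\varepsilon)V_{\rm det}$, every estimator satisfies $\inf_{F\in\Theta(s)}\mathbb E\operatorname{tr}(\widehat PP_F)\to0$.*

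### 4.2. Consequences for time sampling and basis truncation

Fix $r,\rho,\sigma_0$ and let $n\to\infty$. Suppose that $\mu_k\sim k^{-2\alpha}$ with $\alpha>1/2$; a constant factor in $\mu_k$ can be absorbed into $\rho$. Define
$$v_{\rm det}=\Big[\frac{(4\alpha+1)^{2\alpha+1}\rho^2}{(4\alpha+2)^{2\alpha}}\Big]^{\frac1{4\alpha+1}}\Big(\frac{\sigma^4}n\Big)^{\frac{2\alpha}{4\alpha+1}},\qquad v_{\rm reg}=\big[(2\alpha+1)\rho^2\big]^{\frac1{2\alpha+1}}\Big(\frac{\alpha}{\alpha+1}\,\frac{\sigma^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

**Corollary 2 (Time sampling).** *Let $\mathcal H$ be the Sobolev space of integer order $\alpha\ge1$ on $[0,1]$, normalized as above, and let $m$ be at most polynomial in $n$. Then*
$$\mathcal M\asymp m^{-2\alpha}+(m^2n)^{-2\alpha/(4\alpha+1)}+(mn)^{-2\alpha/(2\alpha+1)}.$$
*If $n^{1/(4\alpha-1)}\ll m\ll n^{2\alpha}$, then $\mathcal M\sim rv_{\rm det}$, and Corollary 1 applies with $V_{\rm det}\sim v_{\rm det}$. If $m\gg n^{2\alpha}$, then $\mathcal M\sim rv_{\rm reg}$.*

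**Corollary 3 (Basis truncation).** *For any RKHS with $\mu_k\sim k^{-2\alpha}$,*
$$\mathcal M\asymp m^{-2\alpha}+n^{-2\alpha/(4\alpha+1)}.$$
*If $m\gg n^{1/(4\alpha+1)}$, then $\mathcal M\sim rv_{\rm det}$, and Corollary 1 applies with $V_{\rm det}\sim v_{\rm det}$.*

The terms with exponent $2\alpha/(4\alpha+1)$ are absent from the lower bounds over the ball in [1, Theorem 4]. They do not contradict the upper bounds there, which exclude weak components.

*Proof of Corollaries 2 and 3.* Constants here may depend on $\mathcal H,\rho,\sigma_0$. For both operators and all $0<d\le m$,
$$\big||\Phi f|^2-\|Jf\|^2\big|\le C\frac dm\big(\|Jf\|^2+d^{-2\alpha}\|f\|_{\mathcal H}^2\big).\tag{6}$$
For truncation, the left side is at most $\mu_{m+1}\|f\|_{\mathcal H}^2$. For time sampling, it is at most $2\|f\|\|f'\|/m$, and interpolation gives $\|f'\|\le Cd(\|f\|+d^{-\alpha}\|f\|_{\mathcal H})$.

Put $v=\max(v_{\rm det},v_{\rm reg})$ and $d=v^{-1/(2\alpha)}$. Note that $\sigma^2q_0/n=o(v_{\rm det})$. By passing to subsequences, it suffices to treat $m/d\to\infty$ and $m=O(d)$.

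Suppose that $m/d\to\infty$. By (6), $R=o(v)$, and some $M$ satisfies $\|M\|\le1+o(1)$ and $\|J-M\Phi\|^2=o(v)$. Let $\nu=v_{\rm det}/((4\alpha+1)\rho^2)$, and let $S$ multiply $\psi_k$ by $(1-\nu/\mu_k)_+$. Then $\|Jf\|^2\le\nu\|f\|_{\mathcal H}^2+\|S^{1/2}Jf\|^2$. Replace $J$ by $M\Phi$ in the last term and apply Cauchy–Schwarz to $\operatorname{tr}(M^*SM\,\Phi\Omega\Phi^*)$. This gives
$$V_{\rm det}\le\nu\rho^2+(1+o(1))\|S\|_{\rm HS}\,\sigma^2/\sqrt n+o(v)=v_{\rm det}+o(v),$$
because $\|S\|_{\rm HS}^2\sim8\alpha^2\nu^{-1/(2\alpha)}/((2\alpha+1)(4\alpha+1))$. Likewise, composing Pinsker's filter [21] with $M$ in (3) gives $V_{\rm reg}\le v_{\rm reg}+o(v)$.

For the reverse inequalities, take priors with independent $\psi_k$-coefficients. If $v=v_{\rm det}$, use variances $\omega_k\propto(1-\nu/\mu_k)_+$ with sum $v$. Riemann sums give $\sum\omega_k/\mu_k\sim\rho^2$ and $n\sum\omega_k^2\sim\sigma^4$. If $v=v_{\rm reg}$, use Pinsker's prior. Each prior lives on the first $O(d)$ eigenfunctions, where (6) gives $|\Phi f|^2\le(1+o(1))\|Jf\|^2$. After scaling by $1-o(1)$, we obtain $V_{\rm det}\ge(1-o(1))v$ or $V_{\rm reg}\ge(1-o(1))v$, respectively. Theorem 1 and Lemma 1(b) give the claims in this case.

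Suppose that $m=O(d)$. Applying (6) with a small multiple of $m$ in place of $d$ gives $\|Jf\|^2\le C|\Phi f|^2+Cm^{-2\alpha}\|f\|_{\mathcal H}^2$. Hence
$$V+R\le C\big(m^{-2\alpha}+\sigma^2\sqrt{m/n}+\sigma^2m/n+\sigma^2q_0/n\big)\le Cm^{-2\alpha}.$$
Finally, $\operatorname{span}(\psi_1,\dots,\psi_{m+2r})$ contains a $2r$-dimensional subspace of $\operatorname{Ker}\Phi$. Draw $f_1$ uniformly from its $L^2$ sphere of squared radius $\rho^2\mu_{m+2r}$, and set the other components to zero. This gives $\mathcal M\ge\rho^2\mu_{m+2r}/2$. ∎

## 5. Proof of the upper bound

We first construct the filters and control the noise. We then show that one run, guided by knowledge of $(B,F)$, produces a good candidate.

### 5.1. Proof of Lemma 3

We use Fan's minimax theorem [13]. It permits exchanging minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave in its second.

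Fix $q\in\mathcal G\setminus\{n'\}$. For $\Omega\in\mathcal C(\rho')$, let $\Gamma=\Phi\Omega\Phi^*$, and define $h(L,q,\Omega)$ by replacing $zz^T$ with $\Gamma$.

If $p(q,\Omega)<\varphi(q)$, then $(q,\Omega)$ is feasible for $n'$, so $\mathcal E(q,\Omega)\le V'$. Otherwise, choose $c\in(0,1]$ with $(2c-c^2)p(q,\Omega)=\varphi(q)$, and take $L=cq\Gamma(I+q\Gamma)^{-1}$. Then $h(L,q,\Omega)=\varphi(q)$. Also $\|L\|_{\rm HS}^2/q\le c^2p(q,\Omega)\le\varphi(q)$, so $L\in\mathcal K_q$.

Thus at every $\Omega$, at least one of the concave functions
$$\mathcal E(q,\Omega)-V',\qquad\varphi(q)-\max_{L\in\mathcal K_q}h(L,q,\Omega)$$
is nonpositive. By the minimax theorem, some fixed convex combination of them, with weights $\lambda$ and $1-\lambda$, is nonpositive on $\mathcal C(\rho')$.

Insert (3) and apply the theorem again, now in $(L,M)$. We may restrict $M$ to the weakly compact ball $\|M\|_{\rm HS}^2\le q\rho'^2\|J\|^2$. Taking $\Omega=f\otimes f$, we obtain a single pair $(L_q,M)$ with
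$$\lambda\big[\|Jf-M\Phi f\|^2+\|M\|_{\rm HS}^2/q-V'\big]+(1-\lambda)\big[\varphi(q)-h(L_q,q,\Phi f)\big]\le0$$
whenever $\|f\|_{\mathcal H}\le\rho'$. If the second bracket is positive, the first is nonpositive. Taking $f=0$ gives $\|M\|_{\rm HS}^2\le qV'$. For $q=n'$, every $\Omega$ is feasible and we take $\lambda=1$.

Let $\Pi$ project onto the leading $\lceil\ell^2\rceil$ left singular vectors of $M$, or onto its range if that is smaller. Set $M_q=(I-\Pi)M+\Pi M_*$. By Lemma 2(a), this adds at most $4R$ to the squared bias and at most $\lceil\ell^2\rceil Rn/q_0^2\le R$ to the variance term. Also $\|M_q\|^2\le qV'/\ell^2+Rn/q_0$. This proves (a) and the norm bound.

For (b), repeat the argument at $q_0$ with $\operatorname{tr}J\Omega J^*-(1+\delta)V'-CR$ as the first function, using Lemma 2(b). ∎

### 5.2. The noise in the answers

Here "with high probability" means with probability at least $1-n^{-2A-3}$.

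Condition on $B$. With high probability, $S=(B^TB/N)^{1/2}=I+o(1)$. Replacing $(B,F)$ by $(BS^{-1},FS)$ preserves the retained data and changes losses by a factor $1+o(1)$. In Sections 5.2 and 5.3 we therefore assume that $B^TB=NI$ and $\|F\|\le(1+o(1))\rho$. Write
$$\Xi u=ZB^Tu+Gu,\qquad\Lambda x=BZ^Tx+G'x.$$

**Lemma 4.** *Suppose that at most $K\le C\ell$ queries are made, each determined by $B$, $F$, independent randomness and the earlier answers. For any operator $T$ fixed before the queries, with high probability,*
$$\|TGu\|\le\big(\|T\|_{\rm HS}+C_1\sqrt\ell\,\|T\|\big)|u|\qquad\text{for all }u\in\mathcal U.$$
*The same statement holds for $G'$ on $\mathcal X$.*

*Proof.* By induction, the past answers reveal only the component of $W'$ orthogonal to $\mathcal U^\perp\otimes\mathcal X^\perp$ and the component of $W''$ in $\mathcal U\otimes\mathcal X$. The remaining components keep their Gaussian law. A new query $u_k$ reads $W'$ on $u_k\otimes\mathcal X^\perp$ and $W''$ on $u_k\otimes\mathcal X$, and both are unread. Queries $x$ are symmetric.

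Let $P_k$ be the current $P_{\mathcal X}$, and let $g_k$ be auxiliary independent standard Gaussian vectors. Then
$$Gu_k=\big[(I-P_k)W'^Tu_k+P_kg_k\big]+P_k(W''^Tu_k-g_k).$$
The bracketed vectors are i.i.d. standard Gaussian. For the matrix $H$ that they form, the Chevet–Gordon inequality [14] gives $\mathbb E\|TH\|\le\|T\|_{\rm HS}+\sqrt K\|T\|$. Gaussian concentration bounds the deviation by $C\sqrt\ell\|T\|$.

In the queried basis of $\mathcal X$, the second terms form a matrix of size at most $K\times K$. Conditionally on the past, each column consists of independent $N(0,1+1/\delta)$ entries and zeros. Every bilinear form in fixed unit vectors is therefore sub-Gaussian with variance parameter $1+1/\delta$. A net argument bounds the operator norm by $C\sqrt\ell$. ∎

### 5.3. The guided run

For a subspace $U$, put $Q(U)=B^TP_UB\preceq NI$. The *level* of a number $t$ is the largest $q\in\mathcal G$ with $q\le t/(1+\delta)^2$, or $0$ if there is none.

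**The start.** Let $C_0\ge1$ be a constant to be chosen. Call a start good if
$$Q(U_0)\succeq C_0\ell I,\qquad |P_{X_0}z|^2\ge\frac{C_0\ell\,|L_0z|^2}{q_0\varphi(q_0)}\quad\text{for all }z\in\operatorname{Ra}Z.\tag{7}$$
With probability at least $n^{-C}$, the matrices $G_0^T$ and $G_0'^T$ stretch every vector of $\operatorname{Ra}(L_0Z)$ and $\operatorname{Ra}B$, respectively, by at least $2\sqrt{C_0\ell}$. Indeed, this event concerns at most $2r^2$ Gaussian variables. The bounds $\|L_0G_0\|^2\le4q_0\varphi(q_0)$ and $\|G_0'\|^2\le4N$ fail with probability at most $e^{-\ell^{20}/C}$. Together these properties imply (7). Thus polynomially many draws contain a good start with high probability, and we use the first one.

**The rounds.** In each round, choose $q_1,\dots,q_r$ as the levels of the ordered eigenvalues of $Q(U)$. Stop if
$$Q(U^+)\preceq(1+\kappa)Q(U).\tag{8}$$
Otherwise choose the net element $E$ closest to $\operatorname{Ra}(P_{U^+}B)$, so that $Q(E)\succeq(1-\kappa/(4r))Q(U^+)$.

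Since $Q(U^+)\succeq Q(U)$, failure of (8) gives $\det Q(U^+)\ge(1+\kappa)\det Q(U)$. Each round therefore multiplies $\det Q(U)$ by at least $1+\kappa/2$. As $I\preceq Q(U)\preceq NI$, the run stops within $C\ell$ rounds, with $C$ independent of $C_0$. No level falls by more than one position in a round, so this run is among those carried out.

Apply Lemma 4 to $G'$ with $T=I$ and $T=B^T/\sqrt N$. Apply it to $G$, for every level $q$, with the following four operators:

- $L_q$ and $M_q$;
- the projection onto the span of the columns of $L_qZ$ and $L_q^2Z$;
- $M_q$ followed by the projection onto $\operatorname{Ra}((J-M_q\Phi)F)$.

We work on the intersection of these $C\ell$ events. For operators of rank at most $2r$, we absorb the Hilbert–Schmidt term into $C_1$. Since $C_1$ does not depend on $C_0$, we can choose $C_0$ with $C_1/\sqrt{C_0}\le\kappa/10$.

From now on, $U$, $X$ and $Q=Q(U)$ refer to the last round.

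**Step 1: stopping limits the signal in $X$.** Take a unit vector $x\in X$ and let $w=Z^Tx$. Since $\Lambda x\in U^+$, condition (8) gives
$$|Q^{-1/2}B^T\Lambda x|^2\le(1+\kappa)|\Lambda x|^2.$$
We have $B^T\Lambda x=Nw+B^TG'x$. By (7), $|Q^{-1/2}B^TG'x|\le\kappa\sqrt N/10$. Also $|\Lambda x|^2\le(1+o(1))N(1+|w|^2)$. Therefore
$$Nw^TQ^{-1}w\le(1+2\kappa)(1+|w|^2).\tag{9}$$

Let $(t,v)$ be an eigenpair of $Q$, with $|v|=1$, whose level is below $n'$. Then $t\le N/(1+\delta)^3$. We claim that some $a$ with $a^TQ^{-1}a\le\delta^2/N$ satisfies
$$|P_XZ(v+a)|^2\le\frac{1+2\kappa}{N/t-1-6\delta^2}.\tag{10}$$
The correction $a$ removes leakage from much stronger components. By the minimax theorem,
$$\min_a|P_XZ(v+a)|=\max_{x\in X,\,|x|\le1}\big\{\langle w,v\rangle-\delta(w^TQw/N)^{1/2}\big\},\qquad w=Z^Tx.$$
If the maximum is positive, it is attained at a unit vector with $w^TQw/N\le\langle w,v\rangle^2/\delta^2$. Every eigenvalue $t'$ of $Q$ satisfies $N/t'-1-2\kappa\ge-4\kappa t'/N$. Expanding (9) in the eigenbasis gives
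$$\langle w,v\rangle^2\big(N/t-1-2\kappa-4\kappa/\delta^2\big)\le1+2\kappa,$$
which proves (10). For eigenpairs of level $n'$, take $a=0$.

For each eigenpair, put
$$f=F(v+a),\qquad z=\Phi f,\qquad u=P_UBQ^{-1}(v+a).$$
Then $|a|\le\delta$, $\|f\|_{\mathcal H}\le\rho'$, $\Xi u=z+Gu$ and $|u|^2\le(1+\delta)^2/t$.

**Step 2: the hypotheses of Lemma 3 hold.** There is nothing to check at level $n'$. If the level is $q\in\mathcal G\setminus\{n'\}$, let $L=L_q$ and $c=1$. If it is $0$, let $q=q_0$, $L=L_0$ and $c=t/((1+\delta)^2q_0)<1$. In both cases,
$$|u|^2\le1/(cq),\qquad cq\ge t/(1+\delta)^3.$$
Write $\varphi=\varphi(q)$ and $b=z^T(2L-L^2)z$. Suppose, for a contradiction, that $b\ge\varphi+\|L\|_{\rm HS}^2/q$. Since $cL\Xi u\in X$,
$$|P_Xz|^2\ge|z|^2-|z-cL\Xi u|^2\ge cb-2c|\langle L(I-cL)z,Gu\rangle|-c^2|LGu|^2.$$
Because $\|L\|_{\rm HS}^2\le q\varphi$ and $q\varphi\ge\ell^{20}$, the last term is at most $c\|L\|_{\rm HS}^2/q+o(c\varphi)$.

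The middle term is at most $2C_1\sqrt{c\ell/q}\,|L(I-cL)z|$. When $c=1$, this is $o(b)$, since $|L(I-L)z|^2\le b$ and $\ell/q=o(\varphi)$. When $c<1$, (7) bounds it by $(\kappa/5)\sqrt{c\varphi}\,|P_Xz|$. In either case,
$$|P_Xz|^2\ge(1-\kappa)c\varphi(q)\ge(1-\kappa)\varphi(cq)\ge\frac{1-\kappa}{N/((1+\delta)^2t)-1}.$$
This contradicts (10), because
$$\frac{1+2\kappa}{1-\kappa}\Big(\frac N{(1+\delta)^2t}-1\Big)\le\frac Nt-1-\delta<\frac Nt-1-6\delta^2.$$
Hence $h(L,q,z)<\varphi(q)$.

**Step 3: the error of the candidate.** At level $0$, Lemma 3(b) gives $\|Jf\|^2\le(1+\delta)V'+CR$. At a level $q\in\mathcal G$, write
$$Jf-M_q\Xi u=(Jf-M_qz)-M_qGu$$
and expand the square. We have $|u|^2\le1/q$ and $\ell\|M_q\|^2/q=o(V'+R)$. The noise bounds and Lemma 3(a) give
$$\|Jf-M_q\Xi u\|^2\le(1+o(1))(V'+CR).$$
By (A), $\|M_q\Xi\|\le n^C(V'+R)^{1/2}$. Rounding $u$ to a fine enough polynomial net therefore preserves this bound.

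The matrix whose columns are the $r$ vectors $v+a$ has smallest singular value at least $1-\delta\sqrt r$. The resulting candidate thus has loss at most
$$(1+O(\delta))\,rV+CR.\tag{11}$$

### 5.4. Selection

Condition on the list. Let $\mathcal L_i$ be the loss of $P_i$, and let $D_{ij}=\|\Pi_{ij}JF\|_{\rm HS}^2$. Then
$$D_{ij}\le\mathcal L_i,\qquad D_{ij}-D_{ji}=\mathcal L_i-\mathcal L_j.$$
The mean of $\widehat D_{ij}$ is $\bar D_{ij}=\|\Pi_{ij}M_*\Phi F\|_{\rm HS}^2$, and $|\bar D_{ij}^{1/2}-D_{ij}^{1/2}|\le\sqrt{rR}$. Bernstein's inequality for Gaussian quadratic forms gives, with high probability and for all pairs,
$$|\widehat D_{ij}-\bar D_{ij}|\le C\sqrt{\ell/n}\,(\bar D_{ij}+rRn/q_0).$$
Hence $|\widehat D_{ij}-D_{ij}|\le\delta\mathcal L_i+CR$.

Let $\mathcal L_*$ be the smallest loss in the list. The selection criterion is at most $2\delta\mathcal L_*+CR$ at the best candidate. At any $P_i$ it is at least $(1-\delta)\mathcal L_i-(1+\delta)\mathcal L_*-CR$. So $\widehat P$ also satisfies (11), outside an event of probability at most $n^{-2A-2}$.

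By (4) and (A), the loss never exceeds $2rRn^{2A+1}$. Taking expectations and choosing $\delta$ small proves the upper bound. ∎

## 6. Proof of the lower bound

### 6.1. A Bayes bound for arbitrary spectra

Write $f=\sum_k\theta_ke_k$ with $\theta$ standard Gaussian. Let $\Gamma=\operatorname{diag}(\gamma_k)$, and let $T$ be the Gram matrix of the functions $Je_k$.

**Lemma 5.** *Suppose that $q\ge q_0$ and $q\|\Gamma\|\le1/\delta$. Suppose also that either $q=n$, or*
$$q\le(1-\delta)n\quad\text{and}\quad(n-q)p(q,\Omega)\le(1-\delta)q.$$
*In the one-component model with $f\sim N(0,\Omega)$, every data-dependent projection $P$ of rank at most $r$ satisfies*
$$\mathbb E\|(I-P)Jf\|^2\ge\mathcal E(q,\Omega)-C\sqrt{\|T\|\operatorname{tr}T}-o(\operatorname{tr}T).$$

*Proof.* We may add information to the data. If $\Sigma_f$ is the resulting posterior covariance of $Jf$, the risk is at least
$$\mathbb E\operatorname{tr}\Sigma_f-r\,\mathbb E\|\Sigma_f\|.\tag{12}$$
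If $q=n$, reveal the score vector $\beta$. Then $\|\Sigma_f\|\le\|T\|$ and $\operatorname{tr}\Sigma_f=\mathcal E(|\beta|^2,\Omega)$, so Jensen's inequality finishes the proof. We now treat the other case.

**Step 1: side information.** Reveal $\sqrt\eta\,\beta+g$, with $g$ standard Gaussian and $\eta\in[\eta_0,2\eta_0]$, where $\eta_0=\delta q/(2n)$. Let $Q$ be the squared norm of the posterior mean of $\beta$, and let $\Sigma_\beta$ be its posterior covariance. The standard derivative identity for the Gaussian channel (see [11]) is
$$\frac{d}{d\eta}\mathbb EQ=\mathbb E\|\Sigma_\beta\|_{\rm HS}^2.$$
Since $1\le\mathbb EQ\le n$ on this interval, we can fix $\eta$ with $\mathbb E\|\Sigma_\beta\|_{\rm HS}^2\le\ell\,\mathbb EQ/\eta_0$. Put $\omega=\ell^{-9}$ and $\bar q=q+\mathbb EQ$. Then $\mathbb E\|\Sigma_\beta\|_{\rm HS}\le C\omega\bar q$.

Let $(\beta^0,\theta^0)$ be the truth, and let $(\beta^i,\theta^i)$, $1\le i\le4$, be independent posterior draws. The five pairs are conditionally i.i.d. given the data, and each has the prior as its marginal law. Put
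$$a_{ij}=\langle\beta^i,\beta^j\rangle,\qquad b_{ij}=\langle\theta^i,\Gamma\theta^j\rangle,\qquad\Delta=\max_{i\ne j}|a_{ij}-Q|.$$
For $i\ne j$, the variable $a_{ij}$ has conditional mean $Q$ and conditional variance at most $\|\Sigma_\beta\|_{\rm HS}^2+2Q\|\Sigma_\beta\|_{\rm HS}$. Hence
$$\mathbb E\Delta\le C\sqrt\omega\,\bar q.\tag{13}$$

Let $\Psi$ depend on the pairs $0,\dots,j$. Integrate by parts in a coordinate of the truth, with the noise held fixed. Differentiating the posterior weights gives
$$\mathbb E[\theta_k^0\Psi]=\mathbb E\,\partial_{\theta_k^0}\Psi+\gamma_k\,\mathbb E\Big[\Psi\Big(\sum_{i=1}^ja_{0i}\theta_k^i-ja_{0,j+1}\theta_k^{j+1}\Big)\Big],\tag{14}$$
$$\mathbb E[\beta_l^0\Psi]=\mathbb E\,\partial_{\beta_l^0}\Psi+\mathbb E\Big[\Psi\Big(\sum_{i=1}^j(b_{0i}+\eta)\beta_l^i-j(b_{0,j+1}+\eta)\beta_l^{j+1}\Big)\Big].\tag{15}$$

The hypotheses imply $\operatorname{tr}\Gamma^2\le C/n$ and $\|\Gamma^2\|_{\rm HS}\le C/(n\ell^{10})$. Therefore, outside an event of probability $Cn^{-20}$, all five pairs satisfy
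$$\big||\beta^i|^2-n\big|\le\omega q,\qquad\sup_{t\ge0}\Big|\sum_k\frac{\gamma_k^2((\theta_k^i)^2-1)}{1+t\gamma_k}\Big|\le\frac{C\omega}n,\qquad|\Gamma\theta^i|^2\le\frac Cn.\tag{16}$$
For the supremum, order the $\gamma_k$, sum by parts and apply the maximal Bernstein inequality. The error integrands bounded in Step 2 have $L^2$ norms at most $Cn^3$. The exceptional event is therefore negligible, and we bound these integrands on the event (16).

**Step 2: the overlap concentrates.** Write $p(t)=p(t,\Omega)$ and
$$g(t)=t-(p(t_+)+\eta)(n-t).$$
Since $g(0)<0\le g(q)$, there is a root $q_*\in(0,q]$. For $t>0$,
$$g(t)/t=1+\eta-\eta n/t-(n-t)p(t)/t.$$
The function $(n-t)p(t)/t$ is nonincreasing on $(0,n]$ and nonpositive beyond. Also $\eta n\ge\delta q_*/2$. Checking $t\le0$ directly, we find that
$$g(t)\operatorname{sign}(t-q_*)\ge(\delta/2)|t-q_*|\qquad\text{for all real }t.\tag{17}$$

Let $\psi(t)$ be $(t-q_*)/q$ clipped to $[-1,1]$, and let $\chi(t)=\psi(t)(n-t)$. Abbreviate $a=a_{01}$ and $b=b_{01}$. Use (15) with $\Psi=\psi(a)\beta_l^1$, sum over $l$, and exchange the labels $1$ and $2$ in the last term. This gives
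$$\mathbb E[a\psi(a)]=\mathbb E[\psi'(a)|\beta^1|^2]+\mathbb E[(b+\eta)(\chi(a)+D)],$$
$$D=\psi(a)(|\beta^1|^2-n)+a\psi(a)-a_{12}\psi(a_{02}).$$
The first term on the right is at most $n/q\le\omega q$. Since $t\psi(t)$ is $3$-Lipschitz, $|D|\le\omega q+C\Delta$. To bound $\mathbb E[bD]$, use (14) with $\Psi=\gamma_k\theta_k^1D$ and sum over $k$:
$$\mathbb E[bD]=\mathbb E\big[D\,\langle\Gamma\theta^1,\Gamma(a_{01}\theta^1+a_{02}\theta^2-2a_{03}\theta^3)\rangle\big].$$
The inner product is bounded by $C$ on (16). With (13), we obtain
$$\big|\mathbb E[a\psi(a)]-\mathbb E[(b+\eta)\chi(a)]\big|\le C\sqrt\omega\,\bar q.\tag{18}$$

Next let $\chi_k(t)=\chi(t)/(1+\gamma_kt_+)$. Use (14) with $\Psi=\gamma_k\theta_k^1\chi_k(a)$, and exchange the labels $0$ and $2$ in the last term:
$$\sum_k\gamma_k\mathbb E\big[\theta_k^0\theta_k^1\big(\chi_k(a)+\gamma_ka_{02}\chi_k(a_{12})\big)\big]=\sum_k\gamma_k^2\,\mathbb E\big[a\chi_k(a)(\theta_k^1)^2\big].$$
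On $[-2n,2n]$, we have $|\chi_k|\le3n$, and $t\chi_k(t)$ is $Cn$-Lipschitz. Also $|a-a_+|\le\Delta$, because $Q\ge0$. Thus both $a_{02}\chi_k(a_{12})$ and $a\chi_k(a)$ differ from $a_+\chi_k(a)$ by at most $Cn\Delta$. Making these replacements and using (13) and (16) yields
$$\big|\mathbb E[b\chi(a)]-\mathbb E[p(a_+)\chi(a)]\big|\le C\sqrt\omega\,\bar q.\tag{19}$$

By (18) and (19), $\mathbb E[\psi(a)g(a)]\le C\sqrt\omega\,\bar q$. Put $\xi=|a-q_*|/q$. Since $\mathbb EQ=\mathbb Ea$, inequality (17) gives
$$\mathbb E\min(\xi^2,\xi)\le C\sqrt\omega\,(1+\mathbb E\xi).$$
Consequently
$$\mathbb E\xi\le C\omega^{1/4}=C\ell^{-9/4}.\tag{20}$$

**Step 3: the posterior covariance.** Let $S=(I+q_*\Gamma)^{-1}$. We apply (14) twice, each time replacing the $a_{0i}$ by $q_*$.

To control these replacements, note that $\langle\theta^i,T\theta^j\rangle$ and $q\langle\theta^i,\Gamma ST\theta^j\rangle$ have $L^\ell$ norms at most $C\ell\operatorname{tr}T$. This follows from Cauchy–Schwarz and the Gaussian marginals. By (20) and $\|\xi\|_{L^2}\le Cn$, the norm of $\xi$ with the exponent conjugate to $\ell$ is at most $C\ell^{-9/4}$. By Hölder's inequality, the errors are $o(\operatorname{tr}T)$ in the first application and $o((\operatorname{tr}T)^2)$ in the second.

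First take $\Psi=(ST\theta^1)_k$ and sum over $k$:
$$\mathbb E\langle\theta^0,ST\theta^1\rangle=q_*\mathbb E\langle\theta^1-\theta^2,\Gamma ST\theta^1\rangle+o(\operatorname{tr}T).$$
By exchangeability, $\mathbb E\langle\theta^0,T\theta^1\rangle=q_*\operatorname{tr}(\Gamma ST)+o(\operatorname{tr}T)$. Since $q_*\le q$,
$$\mathbb E\operatorname{tr}\Sigma_f=\operatorname{tr}(ST)+o(\operatorname{tr}T)\ge\mathcal E(q,\Omega)-o(\operatorname{tr}T).\tag{21}$$

Next put $y=T(\theta^2-\theta^3)$ and $\zeta=\langle\theta^0-\theta^1,y\rangle$, and take $\Psi=\zeta\,(Sy)_k$:
$$\mathbb E[\zeta\langle\theta^0,Sy\rangle]=\mathbb E\langle y,Sy\rangle+q_*\mathbb E\big[\zeta\langle\theta^1+\theta^2+\theta^3-3\theta^4,\Gamma Sy\rangle\big]+o((\operatorname{tr}T)^2).$$
Exchanging the labels $0$ and $1$ changes the sign of $\zeta$. So the terms with $\theta^2,\theta^3,\theta^4$ vanish, and $\theta^1$ may be replaced by $-\theta^0$. It follows that
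$$\tfrac12\mathbb E\zeta^2=\mathbb E[\zeta\langle\theta^0,y\rangle]\le4\|T\|\operatorname{tr}T+o((\operatorname{tr}T)^2).$$
Finally, $\mathbb E\zeta^2=4\,\mathbb E\|\Sigma_f\|_{\rm HS}^2$. Combining this with (12) and (21) proves the lemma. ∎

### 6.2. Completion of the proof of Theorem 1

Take a feasible pair with $\mathcal E(q,\Omega)\ge(1-\delta)V$. We modify it in four steps, each of which preserves feasibility.

1. If $q<q_0$, raise it to $q_0$. By Lemma 2(b), this costs at most $\delta V+CR$. If $q>(1-\delta)n$, raise it to $n$, at a cost of at most $\delta V$.
2. Shrink each $e_k$ with $q\gamma_k>1/\delta$ until $q\gamma_k=1/\delta$. This divides $\mathcal E$ by at most $1+\delta$. Every unit combination of the $e_k$ now has $\mathcal H$-norm at most $\rho$ and squared sampled norm at most $1/(\delta q_0)\le q_0/n$. Hence $\|T\|\le R$.
3. Delete the $k_0$ leading eigendirections of $\Omega$, so that $\|\Omega\|\le\rho^2/k_0$. This has the same effect on the posterior covariance as revealing $k_0$ coordinates of $f$. That covariance decreases by an operator of rank at most $k_0$, so $\mathcal E$ decreases by at most $k_0R$.
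4. Multiply $\Omega$ by $1-\delta$. This multiplies $p(q,\Omega)$ by at most $1-\delta$, and $\mathcal E$ by at least $1-\delta$.

The final pair satisfies the hypotheses of Lemma 5, and
$$\mathcal E(q,\Omega)\ge(1-O(\delta))V-(C+k_0)R,\qquad\operatorname{tr}T\le2V/\delta,\qquad\|T\|\le R.$$

Draw $f_1,\dots,f_r$ independently from $N(0,\Omega)$. When bounding $\mathbb E\|(I-P)Jf_j\|^2$, we may reveal the other components and their scores. Lemma 5 then shows that the Bayes risk is at least $(1-O(\delta))rV-C(1+k_0)R$.

It remains to restrict the prior to $\Theta$. We have
$$\mathbb E\|F^*F-(\operatorname{tr}\Omega)I\|_{\rm HS}^2\le2r^2\rho^4/k_0,\qquad\operatorname{tr}\Omega\le(1-\delta)\rho^2.$$
Thus $\mathbb P(F\notin\Theta)\le2r^2/(\delta^2k_0)$. Also $\mathbb E\|JF\|_{\rm HS}^4\le3(r\operatorname{tr}T)^2$. By Cauchy–Schwarz, the event $F\notin\Theta$ contributes at most $\delta V$ to the Bayes risk once $k_0=k_0(r,\delta)$ is large. Choosing $\delta$ small completes the proof. ∎

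### 6.3. Proof of Corollary 1

For $F\in\Theta(s)$,
$$r-\mathcal L(P,F)/s^2\ \le\ \operatorname{tr}(PP_F)\ \le\ \|PJF\|_{\rm HS}^2/s_r^2.$$
Since $V\sim V_{\rm det}$, part (a) follows from the left inequality and Theorem 1 with $\varepsilon/4$.

For (b), take a feasible pair $(0,\Omega)$ with $\operatorname{tr}T\ge(1-\delta)V_{\rm det}$. Delete the $e_k$ with $q_0\gamma_k>\delta$, using Lemma 2(b), and apply modifications 3 and 4 above. Then
$$(1-O(\delta))V_{\rm det}\le\operatorname{tr}T\le V_{\rm det},\qquad\|T\|\le R,\qquad\mathcal E(q_0,\Omega)\ge\operatorname{tr}T/(1+\delta).$$
Under the product prior, Lemma 5 gives $\mathbb E\|\widehat PJF\|_{\rm HS}^2\le r(\delta+o(1))V_{\rm det}$ for every estimator. Moreover,
$$(JF)^*JF=(\operatorname{tr}T)I+O_P\big(\sqrt{RV_{\rm det}}\big).$$
For small $\delta$, with probability at least $1/2$ we therefore have $F\in\Theta$ and $s_r^2\ge(1-\varepsilon)V_{\rm det}$. Conditioning on this event and using the right inequality gives
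$$\limsup_{n\to\infty}\ \inf_{F\in\Theta(s)}\mathbb E\operatorname{tr}(\widehat PP_F)\le\frac{2r\delta}{1-\varepsilon}.$$
Let $\delta\to0$. ∎

## 7. Discussion

For a fixed number of Gaussian components and under condition (A), the functional (2) gives the minimax reconstruction error whenever the modulus $R$ is negligible. For Sobolev time sampling with $m$ at most polynomial in $n$, there are three regimes.

| Number of time points | Source of the error | Minimax risk |
|---|---|---|
| $m\lesssim n^{1/(4\alpha-1)}$ | null space of $\Phi$ | $\asymp m^{-2\alpha}$ |
| $n^{1/(4\alpha-1)}\ll m\ll n^{2\alpha}$ | components below the recovery threshold | $\sim rv_{\rm det}$ |
| $m\gg n^{2\alpha}$ | regression with known scores | $\sim rv_{\rm reg}$ |

The result has several limits. It does not identify the constant when $R$ is comparable to $V$, as happens in the first regime. The quantities $\mathcal H$, $\rho$ and $\sigma$ are taken as known. The degree of the polynomial running time depends on $r$, $A$ and $\varepsilon$, so the estimator is not intended for practical use. We do not know whether a single regularized eigenproblem attains $rV$ for every sampling operator.
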